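# How many supermartingales does a near log-optimal anytime-valid E-value need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-optimal anytime-valid E-value is an infimum of test martingales, one for each element of the null. In favourable cases a single supermartingale can replace them all. We determine how much expected log-evidence is lost when only $K$ test supermartingales may be used. The alphabet is finite, and the alternative is i.i.d. or Markov with positive transition probabilities. The null is a compact i.i.d. model that is a smooth manifold near its closest point to the alternative, which we assume unique and non-degenerate.

Finitely many supermartingales attain the optimal growth rate if and only if the likelihood ratio against that point is a supermartingale for all nearby elements of the null. If this condition first fails at second order, the loss per observation is $e^{-\Theta(K)}$. If it fails at first order in $r$ directions, the loss is $\Theta(K^{-2/r})$. For one-parameter nulls we find the exact constant in front of $K^{-2}$, and for an i.i.d. alternative overdispersed by a factor $v>1$ we show that the loss has order $\big((\sqrt v-1)/(\sqrt v+1)\big)^K$. These two one-parameter rates cannot be improved even with infinitely many supermartingales, if they place at most $K$ different bets per round.

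**Keywords:** E-value, anytime-valid E-value, test supermartingale, implied target, lower bound, quantisation

## 1. Introduction

Koolen and Grünwald [7] select an anytime-valid E-value by maximising its expected logarithm under an alternative and a stopping time. Two of their results describe very different kinds of optimiser. Their Lemma 4, based on Ramdas et al. [9], writes it as an infimum of test martingales indexed by the whole null. Their Theorem 12 shows that one supermartingale suffices for an i.i.d. problem whose reverse information projection lies in the null. They also compute an example in which only two of five martingales are active. This raises the question of how far the infimum can be shortened in general.

Both extremes have been studied. Ramdas et al. [10] show that a single supermartingale is powerless against the null of all i.i.d. Bernoulli laws. For exponential families, Grünwald et al. [5] give variance conditions under which one likelihood ratio is valid, locally or globally, and Hao and Grünwald [6] compare standard constructions when those conditions fail. With no restriction on the infimum, universal inference [12] gives a general construction, Ram and Ramdas [8] identify the optimal growth rate for arbitrary i.i.d. problems, and Corenflos [3] studies the remaining price of anytime validity. Between the extremes, Spertus et al. [11] compute stratified tests by dividing the null into bands that share a bet. We know of no earlier result giving the optimal loss as a function of the number of pieces.

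We give such results for smooth nulls on a finite alphabet and positive Markov alternatives, under Assumption 1 below. The lower bounds cover all betting strategies and all ways of dividing the null. For example, when the sample size is $N$, staying within a constant of the optimum takes order $\sqrt N$ supermartingales for testing the Bernoulli model against a dependent Markov chain. It takes order $\ln N$ for the $2\times2$ table of [7] when the two coins have equal marginals and positive correlation.

Section 2 formulates the problem, Section 3 states the results, and Section 4 applies them. Section 5 discusses their scope. The longer proofs are in the appendices.

## 2. Setup and problem motivation

### 2.1. Preliminaries

Let $\mathcal X$ be finite and let $\mathcal P$ be a compact set of distributions on $\mathcal X$. The null consists of their i.i.d. extensions up to a horizon $T$. A process $E\ge0$ is an *anytime-valid E-value* if $\mathbb E_P[E_\tau]\le1$ for every null $P$ and every randomised stopping time $\tau\le T$.

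The alternative $Q$ is a Markov chain with transition probabilities $q_x(y)>0$, started from a fixed dummy outcome $X_0$. Its stationary distribution is $\bar q$. It is i.i.d. when $q_x=\bar q$ for all $x$. For a randomised stopping time $\sigma\le T$ we put $N=\mathbb E_Q[\sigma]$. The *implied target* of [7] is
$$V=\sup_E\ \mathbb E_Q[\ln E_\sigma],$$
where $E$ ranges over anytime-valid E-values. The following assumption is in force throughout.

**Assumption 1.** The map $p\mapsto\mathrm{KL}(\bar q\|p)$ has a finite minimum over $\mathcal P$, attained at a unique point $\tilde p$. A relatively open neighbourhood of $\tilde p$ in $\mathcal P$ is the image of a $C^3$ embedding $u\mapsto p_u$ of an open ball around $0\in\mathbb R^d$, with $d\ge1$ and $p_0=\tilde p$. The function
$$\Phi(u)=\mathrm{KL}(\bar q\|p_u)-\mathrm{KL}(\bar q\|\tilde p)$$
has positive definite Hessian $A$ at $0$.

Fix $R_0\le1$ so small that $|p_u/\tilde p-1|\le\frac12$ and $\Phi(u)\ge c_0|u|^2$ for $|u|\le R_0$, with $c_0>0$. We often identify $u$ with $p_u$. The letters $c,C$ denote positive constants that may change between occurrences. They depend on $\mathcal P$ and $Q$, but never on $K$, $T$ or $\sigma$.

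Define
$$D=\sum_x\bar q(x)\,\mathrm{KL}(q_x\|\tilde p),\qquad \psi_x(u)=\sum_y p_u(y)\frac{q_x(y)}{\tilde p(y)},\qquad z_x=\nabla\psi_x(0).$$
Thus $\psi_x(u)$ is the expected one-step multiplier, under $p_u$ and after outcome $x$, of the likelihood ratio of $Q$ against i.i.d. $\tilde p$. For i.i.d. $Q$, the hypothesis of [7, Theorem 12] says that this multiplier is at most one on the whole null.

With score $s=\nabla\ln p_u|_{u=0}$, we have $z_x=\mathbb E_{q_x}[s]$ and $\sum_x\bar q(x)z_x=-\nabla\Phi(0)=0$. Let $r$ be the dimension of $Z=\operatorname{span}\{z_x:x\in\mathcal X\}$. For i.i.d. alternatives $r=0$.

### 2.2. Log-optimality with $K$ supermartingales

A *bet* is a function $B:\mathcal X\to[0,\infty)$. It is *valid* for $p$ if $\mathbb E_p[B]\le1$. A *test supermartingale for $p$* is a process $M_n=\prod_{i\le n}B_i(X_i)$, where $B_i$ depends on $X^{i-1}$ and is always valid for $p$. We take $B_i=1$ once the capital is zero, so that the process determines its bets. If $M^p$ is a test supermartingale for each $p\in\mathcal P$, then $\inf_pM^p$ is anytime-valid.

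**Problem 2.** Maximise $\mathbb E_Q[\ln\inf_pM^p_\sigma]$ under one of two restrictions.

- *$K$ supermartingales.* The family $(M^p)_{p\in\mathcal P}$ has at most $K$ distinct members. Call the supremum $V_K$.
- *$K$ bets per round.* After every prefix, the members of the family place at most $K$ distinct bets. Call the supremum $V_K^{\rm ad}$.

Clearly $V_K\le V_K^{\rm ad}\le V$. In the second version each $p$ keeps its own capital, and the null can be regrouped in every round in the light of the data.

### 2.3. A game-theoretic picture

A bet shared by a subset $S$ of the null is also valid for every mixture over $S$. The bettor therefore faces an opponent who chooses a new element of $\operatorname{conv}S$ in each round, after seeing the past. This is the fork-convexity mechanism of [10]. We now measure what that opponent gains over playing $\tilde p$.

Define the *cost* of a bet after outcome $x$, and the opponent's gains, by
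$$\gamma_x(B)=\mathrm{KL}(q_x\|\tilde p)-\mathbb E_{q_x}[\ln B],\qquad \ell_x(p)=\mathbb E_{q_x}\Big[\ln\frac p{\tilde p}\Big],\qquad G_x(S)=\max_{p\in\operatorname{conv}S}\ell_x(p),$$
for non-empty compact $S$. Put $G(S)=\sum_x\bar q(x)G_x(S)$, and note that $\sum_x\bar q(x)\ell_x(u)=-\Phi(u)$. Jensen's inequality gives
$$\gamma_x(B)\ge G_x(S)\quad\text{whenever $B$ is valid on $S$.}\tag{1}$$
If $G_x(S)$ is finite, with maximiser $p_x^*$, then first-order optimality shows that $q_x/p_x^*$ is valid on $S$, and this bet attains equality. This is the reverse information projection of [4].

## 3. Trade-off results

We first control sampling fluctuations. For $f:\mathcal X^2\to\mathbb R$ write $\bar f=\sum_{x,y}\bar q(x)q_x(y)f(x,y)$. Let $\#_n(x,y)$ count the transitions from $x$ to $y$ in the first $n$ rounds. With the convention $0/0=0$, set
$$W_n=\sum_{x,y}\big|\#_n(x,y)-n\bar q(x)q_x(y)\big|,\qquad L=1+\mathbb E_Q[W_\sigma^2/\sigma].$$
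On every path,
$$\Big|\sum_{i\le n}f(X_{i-1},X_i)-n\bar f\Big|\le\|f\|_\infty W_n.\tag{2}$$

**Lemma 3** (Fluctuations). *We have*
$$\Big|\mathbb E_Q\sum_{i\le\sigma}f(X_{i-1},X_i)-N\bar f\Big|\le C\|f\|_\infty,\qquad \mathbb E_Q[W_\sigma^2]\le CN.$$
*Moreover $L\le C$ if $\sigma$ is independent of the data, and $L\le C\ln\ln(N+16)$ for every $\sigma$.*

**Proof.** The Poisson equation $h(x)=\sum_yq_x(y)(f(x,y)-\bar f+h(y))$ has a solution with $\|h\|_\infty\le C\|f\|_\infty$. Hence
$$\sum_{i\le n}\big(f(X_{i-1},X_i)-\bar f\big)+h(X_n)-h(X_0)$$
is a martingale with increments bounded by $C\|f\|_\infty$. Optional stopping gives the two displayed bounds. For the second, take $f$ to be an indicator and use $Q(\sigma\ge1)\le N$ for the boundary term. Applying it at fixed times gives $L\le C$ for independent $\sigma$.

In general, Azuma's maximal inequality shows that $Y_k=2^{-k}\max_{n\le2^k}W_n^2$ satisfies $Q(Y_k>t)\le Ce^{-ct}$. Now take expectations, using a union bound, in
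$$\frac{W_\sigma^2}\sigma\le2\max_{0\le k\le\lceil\log_2(N+1)\rceil}Y_k+\frac{W_\sigma^2}{N+1}.\qquad\square$$

Next we remove time from Problem 2. The first version becomes the covering problem
$$\delta_K=\inf\ \max_kG(S_k),$$
where the infimum is over covers of $\mathcal P$ by at most $K$ non-empty compact subsets. Some cell contains $\tilde p$, so $\delta_K\ge0$.

For the second version, call a set of at most $K$ bets a *menu* if it contains a valid bet for every $p\in\mathcal P$. Given a menu, let $g_x(u)$ be the least cost $\gamma_x$ among its bets that are valid for $p_u$. This is a Borel function of $u$, and $g_x(u)\ge\ell_x(u)$ by (1). Define
$$\lambda_K=\sup_w\ \sum_x\bar q(x)\inf_{\text{menus}}\int g_x\,dw,$$
where $w$ ranges over probability measures on $\{|u|\le R_0\}$.

**Lemma 4** (Reduction to one round). *For all $K$, $T$ and $\sigma$,*
$$N(D-\delta_K)-C\sqrt N\le V_K\le N(D-\delta_K)+C,\qquad V_K^{\rm ad}\le N(D-\lambda_K)+C.$$
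*In particular $\lambda_K\le\delta_K$.*

**Proof.** Every product of bets satisfies
$$\mathbb E_Q[\ln M_\sigma]=\mathbb E_Q\sum_{i\le\sigma}\big(\mathrm{KL}(q_{X_{i-1}}\|\tilde p)-\gamma_{X_{i-1}}(B_i)\big).\tag{3}$$
Also $G_x(S)\le\mathrm{KL}(q_x\|\tilde p)$ for every $S$. So if $G(S)\ge0$, then $|G_x(S)|\le C$ for all $x$, and the maximisers satisfy $p_x^*(y)\ge c$ for all $x,y$.

Given $K$ supermartingales, let $S_k$ be the set of $p\in\mathcal P$ for which all bets of the $k$th are valid. These sets are compact and cover $\mathcal P$, so one of them has $G(S_k)\ge\delta_K$. Applying (1), (3) and Lemma 3 to that supermartingale gives the upper bound on $V_K$.

Conversely, take $\delta>\delta_K$ and a cover with all $G(S_k)\le\delta$. If $G(S_k)<0$, enlarge $S_k$ to $\{(1-t)p+t\tilde p:p\in\operatorname{conv}S_k,\ 0\le t\le t_0\}$. By continuity we can choose $t_0\le1$ so that $G$ becomes zero. For each cell, bet $q_x/p_x^*$ after outcome $x$. These bets have logarithms bounded by $C$, so (2) gives $\ln M_n\ge n(D-\delta)-CW_n$ for all cells simultaneously. Use Lemma 3 and let $\delta\downarrow\delta_K$.

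Finally, suppose the bets after every prefix form a menu. Bound $\inf_pM^p$ by $M^{p_u}$, apply (3), and bound each cost below by the value $g_x(u)$ of the current menu. Integrate over $w$ and then take the infimum over menus in each round. The numbers $\inf\int g_x\,dw$ are bounded in modulus by $C$, since $g_x\ge\ell_x$ and $\{1\}$ is a menu. Lemma 3 gives the bound on $V_K^{\rm ad}$. Letting $\sigma=T\to\infty$ gives $\lambda_K\le\delta_K$. $\square$

The first main result, proved in Appendix A, holds in every dimension.

**Theorem 5** (Size of the loss). *Under Assumption 1, $ND-CL\le V\le ND+C$. There is a $K_0$, depending only on $\mathcal P$ and $Q$, such that the following hold for all $K\ge K_0$, $T$ and $\sigma$.*

*(a) If every $\psi_x$ has a local maximum at $0$, then $V-V_K\le CL$. Otherwise $\lambda_K>0$ for every $K$, and $V-V_K^{\rm ad}\ge N\lambda_K-CL$.*

*(b) If $r=0$ and some $\nabla^2\psi_x(0)$ has a positive eigenvalue, then*
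$$Ne^{-CK}-CL\le V-V_K^{\rm ad}\le V-V_K\le Ne^{-cK}+CL.$$

*(c) If $r\ge1$, then*
$$cNK^{-2/r}-CL\le V-V_K\le CNK^{-2/r}+CL,$$
$$cNK^{-2}-CL\le V-V_K^{\rm ad}\le CNK^{-2}+CL.$$

Part (a) shows exactly how far the hypothesis of [7, Theorem 12] can be weakened if finitely many supermartingales are to attain the optimal growth rate: it must still hold near $\tilde p$. Solving the other bounds for $K$ gives the following.

**Corollary 6.** *Let $\sigma$ be independent of the data, and fix a sufficiently large constant $\Delta$. As $N\to\infty$, the least $K$ with $V-V_K\le\Delta$ is $\Theta(\ln N)$ in case (b) and $\Theta(N^{r/2})$ in case (c). The least $K$ with $V-V_K^{\rm ad}\le\Delta$ is $\Theta(\ln N)$ and $\Theta(\sqrt N)$ respectively.*

For $\sigma=T\to\infty$, the loss per observation $(V-V_K)/T$ converges to $\delta_K$. All limit points of $(V-V_K^{\rm ad})/T$ lie in $[\lambda_K,\delta_K]$. The second main result, proved in Appendix B, evaluates both ends of this interval for one-parameter nulls. The symbol $\asymp$ denotes equality up to constant factors.

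**Theorem 7** (Sharp rates). *Let Assumption 1 hold with $d=1$, and let $K\to\infty$.*

*(a) If $r=1$, then*
$$\lambda_K\sim\delta_K\sim\frac{\pi^2\big(\sum_x\bar q(x)|z_x|\big)^2}{2AK^2}.$$

*(b) If $Q$ is i.i.d. and $v=\mathbb E_{\bar q}[s^2]/A>1$, then*
$$\lambda_K\asymp\delta_K\asymp\left(\frac{\sqrt v-1}{\sqrt v+1}\right)^{K}.$$

*(c) Suppose $u\mapsto p_u$ is real-analytic, $r=0$, and $\psi_x''(0)\le0$ for all $x$, but some $\psi_x$ has no local maximum at $0$. Then*
$$\ln\ln(1/\lambda_K)\asymp\ln\ln(1/\delta_K)\asymp K.$$

For an exponential family, $v$ is the variance of the sufficient statistic under $\bar q$ divided by its variance under $\tilde p$. Theorems 5 and 7 exhaust the analytic one-parameter case: the loss per observation decays quadratically, decays exponentially, decays doubly exponentially, or is eventually zero.

## 4. Examples

### 4.1. Bernoulli null against a Markov chain

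Let $\mathcal P=\{\mathrm{Ber}(\theta):\theta\in[0,1]\}$, and let $Q$ change symbol with probability $\alpha\in(0,1)$, $\alpha\neq\frac12$. With $u=\theta-\frac12$ we have $A=4$ and $|z_x|=2|1-2\alpha|$. One supermartingale loses the entire growth rate, $\delta_1=D$, as is known from [10]. Theorem 7(a) gives
$$\delta_K\sim\frac{\pi^2(1-2\alpha)^2}{2K^2}.$$
Near $\frac12$, the cells in the proof have width approximately proportional to $\delta_K+\Phi(u)$. A uniform grid loses at least order $1/K$, by (7) below applied to the cell containing $\frac12$.

### 4.2. Larger alphabets

Let $\mathcal P$ be the whole simplex, so that $\tilde p=\bar q$. Then $r$ is the dimension of $\operatorname{span}\{q_x-\bar q\}$, which is the rank of the transition matrix minus one. For an invertible matrix and data-independent $\sigma$, bounded loss takes $\Theta(N^{(|\mathcal X|-1)/2})$ supermartingales, but only $\Theta(\sqrt N)$ bets per round.

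### 4.3. The $2\times2$ table

As in [7, Section 4.4], an outcome is a pair $(y_1,y_2)$ of bits, which under the null are independent with a common bias $\theta$. Let $Q$ be i.i.d. with any positive distribution on pairs. Write $\theta_1,\theta_2$ for its marginal means and $\tilde\theta$ for their average. Since $\psi$ is a quadratic polynomial,
$$\psi(u)=1+\tfrac12A(v-1)u^2,\qquad v=\frac{\operatorname{Var}_Q(y_1+y_2)}{2\tilde\theta(1-\tilde\theta)},\qquad u=\theta-\tilde\theta.$$
Here $v\le1$ exactly when $\operatorname{Cov}_Q(y_1,y_2)\le(\theta_1-\theta_2)^2/4$. In that range, which includes the independent alternatives of [7], their Theorem 12 gives $V_1=V$. For any larger covariance, no finite number of supermartingales attains the optimal growth rate. For example, equal marginals with correlation $9/16$ give $\delta_K\asymp9^{-K}$.

### 4.4. Three coins

Take $\mathcal X=\{-1,1\}^3$ and $p_u(y)=\frac18\prod_i(1+uy_i)$ for $u\in[-1,1]$. For small $\alpha,\beta$, let $Q$ be i.i.d. with
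$$\bar q(y)=\tfrac18\big(1+\alpha(y_1y_2+y_1y_3+y_2y_3)+\beta y_1y_2y_3\big).$$
Then $\psi(u)=1+3\alpha u^2+\beta u^3$.

- If $\alpha>0$, the loss decays exponentially, with $v=1+2\alpha$.
- If $\alpha=0$ and $\beta\neq0$, the coins are pairwise independent and the decay is doubly exponential.
- If $\alpha<0$ and $|\beta|>3|\alpha|$, then $\delta_1>0$, but $\delta_K=0$ for some finite $K$.

## 5. Discussion

- The bounds count supermartingales and bets, not running time. An infimum over a continuum sometimes has a closed form, as with maximum likelihood in Section 4.1. The bounds also do not cover families in which each $M^p$ is a different linear combination of $K$ fixed processes.
- We use the natural filtration. By betting on growing blocks, a single supermartingale in a reduced filtration can attain the optimal growth rate in i.i.d. problems [8]. It is then a supermartingale only along the block boundaries.
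- We have not determined sharp constants for $d\ge2$, or the exact exponent for dependent alternatives with $r=0$. Continuous outcomes, composite alternatives, and a closest point on the boundary of the null are outside our assumptions.

## Appendix A. Proof of Theorem 5

Write $\Lambda_n=\prod_{i\le n}q_{X_{i-1}}(X_i)/\tilde p(X_i)$. By Jensen's inequality and validity under $\tilde p$, we have $V\le\mathbb E_Q[\ln\Lambda_\sigma]$. By Lemma 3, the right side is within $C$ of $ND$.

### A.1. Constructions

All our bets have the form $q_x(y)e^{-f(x,y)}/\tilde p(y)$. By (2), the resulting process satisfies
$$\ln M_n\ge\ln\Lambda_n-n\bar f-\|f\|_\infty W_n.\tag{4}$$

*Far cells.* Fix $R\le R_0$. The set $\mathcal P\setminus\{p_u:|u|<R\}$ is compact. For each $p$ in it, uniqueness of $\tilde p$ gives an $\eta>0$ such that $f(x,y)=\ln\big((p(y)+\eta)/\tilde p(y)\big)$ has $\bar f<0$. The bets $q_x/(p+\eta)$ are valid on $\{p'\in\mathcal P:p'\le p+\eta\}$, which is a neighbourhood of $p$.

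Finitely many such cells cover the set, their number depending on $R$. Each has $G<0$ by (1). By (4), each of their supermartingales satisfies $\ln M_n\ge\ln\Lambda_n-CW_n^2/n$, with $C$ depending on $R$.

If every $\psi_x$ has a local maximum at $0$, then $\Lambda$ itself is a test supermartingale for all $|u|\le R$, for some fixed $R$. Together with the far cells this proves the first claim of (a).

*Near cells.* In general, use far cells outside radius $R_0$. Let $\varepsilon\le1$ be a constant, chosen below. Say that $\hat u$ *serves $u$ after $x$ at scale $R$* if
$$|u|,|\hat u|\le R,\qquad|u-\hat u|\le\varepsilon R,\qquad|z_x\cdot(u-\hat u)|\le\varepsilon R^2.$$
We have $\mathbb E_{q_x}[\nabla\ln p_{\hat u}]=z_x+O(R)$. Taylor expansion at $\hat u$ therefore gives a constant $C_1$, independent of $\varepsilon$, with
$$\sum_yp_u(y)\frac{q_x(y)}{p_{\hat u}(y)}\le1+C_1\varepsilon R^2,\qquad\ell_x(\hat u)\le\ell_x(u)+C_1\varepsilon R^2.$$
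In particular the bet $q_x/\big((1+C_1\varepsilon R^2)p_{\hat u}\big)$ is valid for $p_u$.

Given a small $\delta>0$, use the scales $R_0,R_0/2,\dots$, ending with the first that is at most $\sqrt\delta$. Assign to $u$ the smallest scale $R\ge|u|$, so that $R^2\le4|u|^2+\delta$. Let $M^{p_u}$ place the bet above, with a centre $\hat u_x$ that serves $u$ after $x$. The corresponding $f$ has $\|f\|_\infty\le CR$. If $\varepsilon\le c_0/(16C_1)$, it also has
$$\bar f\le2C_1\varepsilon R^2-\Phi(u)\le-c_0R^2/8+c_0\delta/4.$$
Maximising $CRW_n-c_0nR^2/8$ over $R$ in (4), and including the far cells, we obtain
$$\ln\inf_pM^p_n\ge\ln\Lambda_n-Cn\delta-CW_n^2/n.$$
This family therefore achieves at least $ND-CN\delta-CL$. Letting $\delta\to0$ proves $V\ge ND-CL$.

It remains to count. Use a grid of mesh proportional to $R^2$ along $Z$ and to $R$ across it. Then $O(R^{-r})$ centres suffice at scale $R$, with the same centre serving $u$ after every $x$. Summing over scales gives $O(\delta^{-r/2})$ supermartingales if $r\ge1$, and $O(\ln(1/\delta))$ if $r=0$.

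For a single $x$, the fine mesh is needed only along $z_x$. So $O(\delta^{-1/2})$ bets per round always suffice. This proves all upper bounds on the loss.

### A.2. Lower bounds

**Lemma 8** (Conflicting points). *There is a constant $C_*$ with the following property. Let $\delta>0$ and $x\in\mathcal X$, and let $u_1,\dots,u_{2K}$ have norm at most $R_0$. If*
$$G_x(\{u_i,u_k\})-\ell_x(u_k)\ge C_*(\delta+|u_k|^2)\quad\text{for all }i<k,\tag{5}$$
*then $\lambda_K\ge\delta$.*

**Proof.** Put $\beta_k=\delta+\Phi(u_k)$, and choose $C_*$ so that the right side of (5) is at least $2\beta_k/\bar q(x)$. Let $w$ give $u_k$ mass $1/(H\beta_k)$, where $H=\sum_k1/\beta_k$.

Given a menu, assign each point a cheapest valid bet after $x$. At least $K$ points share their bet with an earlier point. By (1), these points have $g_x(u_k)-\ell_x(u_k)\ge2\beta_k/\bar q(x)$. For all other points and states, use $g\ge\ell$. Then
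$$\lambda_K\ge\frac{2K}H-\int\Phi\,dw=\int(\delta+\Phi)\,dw-\int\Phi\,dw=\delta.\qquad\square$$

By Lemma 4 and $V\ge ND-CL$, it now suffices to bound $\lambda_K$ and $\delta_K$ from below.

*Part (a).* Suppose $\psi_x(u)>1$ at points arbitrarily close to $0$. Each such point has $G_x(\{u,0\})>0$, because $\ell_x$ has positive derivative from $\tilde p$ towards $p_u$.

Choose such points $u_1,u_2,\dots$ successively. As $u_k\to0$, the left side of (5) tends to $G_x(\{u_i,0\})>0$. So we can take $u_k$ small enough that it exceeds $C_*|u_k|^2$ for all $i<k$. Then (5) holds for some $\delta>0$.

*Part (b).* Suppose $z_x=0$. For $|u|,|u'|\le R_0$ and $t\in[0,1]$, put $\xi=(tp_u+(1-t)p_{u'})/\tilde p-1$. Then $|\xi|\le\frac12$ and $|\xi|\le C(t|u|+|u'|)$. Using $\ln(1+\xi)\ge\xi-\xi^2$,
$$G_x(\{u,u'\})\ge t(\psi_x(u)-1)-Ct^2|u|^2-C|u'|^2.$$
For $u\ne0$, take $t=(\psi_x(u)-1)_+/(2C|u|^2)$, which is at most one when $C$ is large. This gives
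$$G_x(\{u,u'\})\ge c\,\frac{(\psi_x(u)-1)_+^2}{|u|^2}-C|u'|^2.\tag{6}$$

Now suppose $\psi_x(th)-1\ge ct^j$ for some unit vector $h$, some $j\ge2$ and all small $t>0$. Take $u_k=t_kh$, where $t_{k+1}=\theta t_k^{j-1}$ and $t_1,\theta$ are small constants. By (6) and $\ell_x(u_k)\le Ct_k^2$, the left side of (5) is at least $(c\theta^{-2}-C)t_k^2\ge2C_*t_k^2$. Hence $\lambda_K\ge t_{2K}^2$.

In case (b) we may take $j=2$, which gives $\lambda_K\ge e^{-CK}$. For later use, $j\ge3$ gives $\lambda_K\ge\exp(-C(j-1)^{2K})$.

*Part (c).* Choose $x$ with $z_x\ne0$ and put $h=z_x/|z_x|$. For small $\delta$, the function $t\mapsto\ell_x(th)$ has slope at least $|z_x|/2$ on $[0,\sqrt\delta]$. Points $t_kh$ with $t_k$ decreasing in this interval at spacing $4C_*\delta/|z_x|$ satisfy (5), because $G_x(\{u_i,u_k\})\ge\ell_x(u_i)$. There is room for $2K$ of them when $\delta=cK^{-2}$. So $\lambda_K\ge cK^{-2}$.

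For fixed covers, let $|u|,|u'|\le R\le R_0$. Since $\ell_x(u)=z_x\cdot u+O(R^2)$ and $\sum_x\bar q(x)z_x=0$,
$$G(\{u,u'\})\ge\sum_x\bar q(x)\max\{\ell_x(u),\ell_x(u')\}\ge\frac12\sum_x\bar q(x)|z_x\cdot(u-u')|-CR^2.\tag{7}$$
The last sum is a norm of $u-u'$ on $Z$. A cell with $G\le\delta\le R_0^2$ therefore meets the ball of radius $\sqrt\delta$ in $Z$ in a set of diameter at most $C\delta$. Comparing volumes, a cover by such cells needs at least $c\delta^{-r/2}$ of them. Thus $\delta_K\ge cK^{-2/r}$. $\square$

## Appendix B. Proof of Theorem 7

Since $\lambda_K\le\delta_K$, we bound $\delta_K$ from above and $\lambda_K$ from below. For the upper bounds it suffices to cover $[-R,R]$ for a fixed small $R$, because the far cells of Appendix A.1 have $G<0$ and their number does not depend on $K$.

### B.1. Part (a)

The argument uses the point-density method of high-resolution quantisation [1]. Put $\zeta=\frac12\sum_x\bar q(x)|z_x|$.

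*Upper bound.* Let $J=[a,b]\subseteq[-R,R]$ and $u\in J$. A mixture over $J$ with mean parameter $m$ equals $p_u+(m-u)p_u'+O((b-a)^2)$. Its value of $\ell_x$ is therefore $\ell_x(u)+z_x(m-u)+O(R(b-a))$. Maximising over $m$ and averaging over $x$ gives
$$G(J)\le(\zeta+CR)(b-a)-\Phi(u)\qquad\text{for every }u\in J.$$
By the mean value theorem, $G(J)\le\delta$ whenever $\int_J(\delta+\Phi(u))^{-1}du\le1/(\zeta+CR)$. As $\delta\to0$, dominated convergence gives
$$\int_{-R}^R\frac{du}{\delta+\Phi(u)}\sim\pi\sqrt{\frac2{A\delta}}.$$
So $(\zeta+CR+o(1))\pi\sqrt{2/(A\delta)}$ cells suffice. Letting $R\to0$ afterwards gives $\limsup K^2\delta_K\le2\pi^2\zeta^2/A$.

*Lower bound.* Let $\omega$ be a positive continuous probability density on a compact interval, and let $w$ be the law of $t/K$ for $t\sim\omega$. Fix a menu and a state with $z_x>0$. The case $z_x<0$ is symmetric, and for $z_x=0$ we use $g_x\ge\ell_x$.

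On the support of $w$, the function $\ell_x$ is increasing with slope $z_x+o(1)$. Cut the support at the at most $K$ points where $\ell_x$ equals the cost of some bet in the menu. Inside a piece with right endpoint $t^+/K$, the value $g_x$ is one of these costs and is at least $\ell_x$. It is therefore at least $\ell_x(t^+/K)$. Hence
$$\int(g_x-\ell_x)\,dw\ge\frac{z_x-o(1)}K\sum_{\text{pieces }I}\int_I(t^+-t)\,\omega(t)\,dt.$$
Adding $\lceil\sqrt K\rceil$ equally spaced cuts only lowers the sum. On each resulting piece, $\omega$ is constant up to a factor $1+o(1)$, so the piece contributes at least $(\frac12-o(1))(\int_I\sqrt\omega)^2$. By Cauchy–Schwarz, the sum is at least $(1-o(1))(\int\sqrt\omega)^2/(2K)$, uniformly over menus. Averaging over $x$,
$$\liminf K^2\lambda_K\ge\zeta\Big(\int\sqrt\omega\Big)^2-\frac A2\int t^2\omega(t)\,dt.$$
Let $\omega$ run through normalised truncations of $\frac2\pi\kappa^3(\kappa^2+t^2)^{-2}$, whose square root is the extremal function in Carlson's inequality [2]. The right side tends to $2\pi\zeta\kappa-A\kappa^2/2$. At $\kappa=2\pi\zeta/A$ this equals $2\pi^2\zeta^2/A$, matching the upper bound.

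### B.2. Part (b)

Drop the index $x$ and rescale $u$ so that $A=1$. Then $\mathbb E_{\bar q}[s^2]=v$ and $\psi''(0)=v-1$. Write $\rho(v)=(\sqrt v+1)/(\sqrt v-1)$ and $\rho=\rho(v)$.

Let $\nu$ be a distribution on $[-R,R]$ with mean $m$ and second moment $m_2$. Then $\xi=\int p_u\,d\nu/\tilde p-1=ms+O(m_2)$. Under $\bar q$,
$$\mathbb E\xi=\tfrac12(v-1)m_2+O(Rm_2),\qquad\mathbb E\xi^2=vm^2+O(Rm_2),\qquad\mathbb E|\xi|^3=O(Rm_2).$$
Expanding the logarithm gives
$$2\ell\Big(\int p_u\,d\nu\Big)=(v-1)\operatorname{Var}\nu-m^2+O\big(R(\operatorname{Var}\nu+m^2)\big).\tag{8}$$

*Upper bound.* Let $0<a<b$ be small. For $\nu$ on $[a,b]$,
$$\operatorname{Var}\nu\le(b-m)(m-a)\le m^2\frac{(b-a)^2}{4ab}.$$
By (8), there is a $v'=v+O(b)$ such that $G([a,b])\le0$ whenever $(v'-1)(b-a)^2\le4ab$. This condition is $b/a\le\rho(v')$.

So the recursion $b_{i+1}=b_i(1+Cb_i)/\rho$, started at a small $b_0=R$, gives cells $[b_{i+1},b_i]$ with $G\le0$. The same holds for their mirror images. The $b_i$ decrease geometrically, so $\prod_i(1+Cb_i)$ converges and $b_n\le C\rho^{-n}$. The central cell $[-b_n,b_n]$ has $G\le C\rho^{-2n}$ by (8). We have used $2n+O(1)$ cells, so $\delta_K\le C\rho^{-K}$.

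*Lower bound.* We show that no bet can cover more than length $\ln\rho$, in a metric that depends on its cost.

**Lemma 9.** *Let $v>1$, $a<b$ and $\gamma\in\mathbb R$. If $(v-1)(b-m)(m-a)\le m^2+2\gamma$ for all $m\in[a,b]$, then*
$$\int_a^b\frac{du}{\sqrt{u^2+2\gamma}}\le\ln\rho(v).$$

**Proof.** The function $y(u)=\sqrt{u^2+2\gamma}$ is positive on $(a,b)$. The hypothesis passes to subintervals, so by monotone convergence we may assume $y>0$ on $[a,b]$. At $m=(1-t)a+tb$, the hypothesis reads
$$v\,t(1-t)(b-a)^2\le(1-t)y(a)^2+t\,y(b)^2.$$
Taking $t=y(a)/(y(a)+y(b))$ gives $\sqrt v\,(b-a)\le y(a)+y(b)$.

Let $I$ be the integral in the statement. In the variable $\tau$ with $d\tau=du/y$, we have $du/d\tau=y$ and $dy/d\tau=u$. Solving these equations from the midpoint of the $\tau$-interval gives $(b-a)/(y(a)+y(b))=\tanh(I/2)$. Hence $I\le2\operatorname{artanh}(v^{-1/2})=\ln\rho(v)$. $\square$

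Fix a menu, and partition $[-R,R]$ into at most $K$ Borel sets according to the cheapest valid bet. Let $U$ be one of these sets and $\gamma$ the cost of its bet. We claim that there is a constant $C_2$ such that, for all sufficiently small $R$,
$$\int_U(1-C_2|u|)\Big(1-\frac\gamma{u^2}\Big)_+\frac{du}{|u|}\le\ln\rho.\tag{9}$$

We may assume $\gamma<\infty$ and $a=\inf U<b=\sup U$. Put $R_U=\max\{|a|,|b|\}$. By continuity, the bet is valid at $a$ and $b$. Apply (1) and (8) to mixtures of these two points. For every $m\in[a,b]$ this gives
$$2\gamma\ge(v-1-CR_U)(b-m)(m-a)-(1+CR_U)m^2.$$
So Lemma 9 applies with $\gamma'=\gamma/(1+CR_U)$ and some $v'=v-O(R_U)>1$.

By convexity, $1-t\le(1+2t)^{-1/2}$ for $t>-\frac12$. Hence, for non-zero $u\in(a,b)$,
$$\Big(1-\frac\gamma{u^2}\Big)_+\frac1{|u|}\le(1+CR_U)\Big(1-\frac{\gamma'}{u^2}\Big)_+\frac1{|u|}\le\frac{1+CR_U}{\sqrt{u^2+2\gamma'}}.$$
Without its first factor, the integral in (9) is thus at most $(1+C_3R_U)\ln\rho$ for a constant $C_3$.

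Next apply (6) to the endpoint of modulus $R_U$ and any $u\in U$. It gives $\gamma\ge cR_U^2-Cu^2$. The integrand of (9) vanishes unless $u^2>\gamma$, and in that case $|u|\ge c_3R_U$ for a constant $c_3>0$. Take $C_2=C_3/c_3$ and $R\le1/(2C_2)$. Wherever the integrand is non-zero, its first factor is then at most $1-C_3R_U$. This proves (9).

Finally, put $\eta=Re^{-1}\rho^{-K/2}$, and define
$$\mu(du)=(1-C_2|u|)\,|u|^{-3}\,du\quad\text{on }\eta\le|u|\le R.$$
Summing (9) over the partition gives $\int(u^2-g(u))\,d\mu\le K\ln\rho$. On the other hand,
$$\int u^2\,d\mu\ge2\ln(R/\eta)-2C_2R\ge K\ln\rho+1.$$
So $\int g\,d\mu\ge1$ for every menu. The mass of $\mu$ is at most $\eta^{-2}$. Normalising $\mu$ gives
$$\lambda_K\ge\eta^2=R^2e^{-2}\rho^{-K}.$$

### B.3. Part (c)

By analyticity, some $\psi_x$ satisfies $\psi_x(th)-1\ge ct^j$ for small $t>0$, with $h\in\{-1,1\}$ and $j\ge3$. Appendix A.2 then gives $\lambda_K\ge\exp(-C(j-1)^{2K})$.

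For the upper bound, the assumptions give $\psi_x(u)-1\le C|u|^3$ for all $x$. Let $\nu$ be a distribution on $[a,b]\subset(0,R]$ with mean $m$. Then $\xi=\int p_u\,d\nu/\tilde p-1=m(s+O(b))$. The score is non-zero because $u\mapsto p_u$ is an embedding, so $\mathbb E_{q_x}[\xi^2]\ge cm^2$ for small $R$. Using $\ln(1+\xi)\le\xi-\xi^2/3$ for $|\xi|\le\frac12$,
$$\ell_x\Big(\int p_u\,d\nu\Big)\le Cb^2m-cm^2.$$
This is non-positive if $a\ge C_4b^2$, for a suitable constant $C_4$.

Take $b_0=R\le1/(2C_4)$ and $b_{i+1}=C_4b_i^2$, so that $C_4b_n\le2^{-2^n}$. The cells $[b_{i+1},b_i]$ and their mirror images have $G\le0$. The central cell $[-b_n,b_n]$ has $G\le Cb_n^3$, since $\ln(1+\xi)\le\xi$. With $2n+O(1)$ cells in all, $\delta_K\le\exp(-2^{cK})$ for large $K$. $\square$

## References

[1] W.R. Bennett, Spectra of quantized signals, *Bell Syst. Tech. J.* 27 (1948) 446–472.

[2] F. Carlson, Une inégalité, *Ark. Mat. Astr. Fys.* 25B (1934) 1–5.

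[3] A. Corenflos, An iterated-logarithm price of anytime validity for log-optimal e-processes, arXiv:2611.11874, 2026.

[4] P. Grünwald, R. de Heide, W.M. Koolen, Safe testing, *J. R. Stat. Soc. B* 86 (2024) 1091–1128.

[5] P. Grünwald, T. Lardy, Y. Hao, S.K. Bar-Lev, M. de Jong, Optimal e-values for exponential families: the simple case, arXiv:2404.19465, 2024.

[6] Y. Hao, P. Grünwald, E-values for exponential families: the general case, arXiv:2409.11134, 2024.

[7] W.M. Koolen, P. Grünwald, Log-optimal anytime-valid E-values, *Int. J. Approx. Reason.* 141 (2022) 69–82.

[8] A. Ram, A. Ramdas, The optimal betting wealth growth rate, arXiv:2604.25280, 2026.

[9] A. Ramdas, J. Ruf, M. Larsson, W.M. Koolen, Admissible anytime-valid sequential inference must rely on nonnegative martingales, arXiv:2009.03167, 2020.

[10] A. Ramdas, J. Ruf, M. Larsson, W.M. Koolen, Testing exchangeability: fork-convexity, supermartingales and e-processes, *Int. J. Approx. Reason.* 141 (2022) 83–109.

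[11] J.V. Spertus, M. Sridhar, P.B. Stark, Sequential stratified inference for the mean, arXiv:2409.06680, 2024.

[12] L. Wasserman, A. Ramdas, S. Balakrishnan, Universal inference, *Proc. Natl. Acad. Sci.* 117 (2020) 16880–16890.
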